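\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\usepackage[margin=0.9in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Extrapolation Through Collisions:\\ One Order of Convergence per Round of Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulators of physical systems often contain collisions, cutoffs or resets, and it has been unclear whether their convergence can be accelerated without modifying the code.
This paper answers the question for fixed-step simulators with finitely many transversal events, under non-degeneracy conditions that hold for almost every such system.
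The answer depends on the number $r$ of rounds in which simulations are requested.
With a total budget of $C$ time steps, the best attainable error is $C^{-r+o(1)}$.
If the step size must divide the time horizon, it is $C^{-2+(2/3)^{r-1}+o(1)}$.
In particular, no fixed design improves on the rate of a single simulation, whatever regression model is fitted.
A fully sequential design with unrestricted step sizes converges faster than every power of $C$, using polylogarithmically many simulations.
The optimal procedures see one scalar per simulation and are told nothing about the dynamics, or about the number or times of the events.
\end{abstract}

\section{Introduction}

Many mathematical models evolve smoothly until an event occurs: two bodies collide, a pair of agents comes within range, or a neuron fires.
A common way to simulate them is to take time steps of a fixed size $h$ and to check after each step whether an event has happened.
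Events are then handled up to one step late, and the error is typically of order $h$ however accurate the integrator is between events.
The usual remedy is to locate events inside the solver, which requires access to the code.

Extrapolation promises higher accuracy from the output alone.
Write $f(h)$ for a scalar output of the simulator, obtained at cost $1/h$, and $f(0)$ for the corresponding quantity in the exact model.
One evaluates $f$ at several step sizes and predicts $f(0)$ \citep{richardson}.
A statistical version of this idea was developed by \citet{pre}.
\citet{spre} then introduced Sparse Probabilistic Richardson Extrapolation (SPRE), aimed at complex simulators, and tested it on colliding bodies and flocking agents.

The guarantees for these methods rely on $f$ being smooth or having a polynomial expansion at $0$.
\citet{spre} point out that discontinuities can destroy such expansions, and that their main interest is nevertheless in simulators with non-smooth dynamics.
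Their experiments give encouraging results, but for assessment purposes the target is the simulator at a small positive step size, and not the continuum limit.
They also leave open the theory of cost-constrained sequential design.

The difficulty appears in the simplest example.
A particle leaves the origin at unit speed and rebounds elastically from a wall at $\theta \in (0,1)$.
For small $h$, its simulated position at time $1$ is
\begin{equation}
f(h) = 2h \lceil \theta/h \rceil - 1 = f(0) + 2h \big( \lceil \theta/h \rceil - \theta/h \big). \label{eq:toy}
\end{equation}
The coefficient of $h$ is a sawtooth whose frequency is unknown.
With several events the sawtooth terms interact nonlinearly, because lateness in one event moves all the later ones.
This raises the question: \emph{can the convergence of a non-smooth simulator be accelerated from its output alone, and at what rate?}

We show that it can, and that the rate is determined by the experimental design.
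Suppose simulations are requested in $r$ successive batches with total cost $C$.
The best attainable error is $C^{-\alpha_r + o(1)}$, where $\alpha_r$ is as follows.
\begin{center}
\begin{tabular}{l|ccccc}
number of rounds & $1$ & $2$ & $3$ & $r$ & unlimited \\ \hline
any step size & $1$ & $2$ & $3$ & $r$ & $\infty$ \\
step size divides the horizon & $1$ & $4/3$ & $14/9$ & $2 - (2/3)^{r-1}$ & $2$
\end{tabular}
\end{center}
The first column says that no estimator based on a fixed design accelerates convergence.
The others show that the first-order barrier for these simulators can be overcome without opening the code.
To our knowledge, no general method was previously known to do this.
The lower bounds hold even if everything about the simulator is known except one number.
The upper bounds are attained by procedures whose only input is the budget.
The results are asymptotic, and the constants for these universal procedures are not practical.

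Section~\ref{sec:background} describes the simulators and the error expansion that they satisfy.
Section~\ref{sec:methods} presents the method and the main theorems, Section~\ref{sec:cases} considers two case studies, and Section~\ref{sec:discussion} discusses related work and limitations.
Proofs are in the supplementary material.

\section{Background}
\label{sec:background}

\subsection{Set-Up}

\subsubsection{Notation}

The maximum norm is $|\cdot|$, the distance from $x$ to the nearest integer is $\langle x \rangle$, and $\tau_{<j} = (\tau_1,\dots,\tau_{j-1})$.
Smooth means $C^\infty$, and $O(h^\infty)$ means $O(h^p)$ for every $p$.
The time horizon is $[0,1]$.
For a step size $h$ we always write
\[
\nu = 1/h, \qquad w = \nu - \lfloor \nu \rfloor, \qquad \rho = h w ,
\]
so that $\rho$ is the time left over after $\lfloor \nu \rfloor$ steps.

\subsubsection{Standing Assumptions on the Simulator}

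A \emph{time-stepper} has a state $y$ in a Euclidean space and modes $0,1,\dots,k$, where $k \geq 1$.
It starts from $y_0$ in mode $0$ and takes $\lfloor \nu \rfloor$ steps, according to these rules.
\begin{enumerate}[(i)]
\item In mode $j$, a step is $y \mapsto y + h \phi_j(h,y)$.
\item In mode $j-1$, where $j \leq k$, every step ending at or after time $\sigma_j$ is followed by the test $g_j(y) \geq \theta_j$. When the test first succeeds, \emph{event $j$ fires}: the state is replaced by $R_j(h,y)$ and the mode becomes $j$.
\item The output is $f(h) = Q(h,\rho,y)$, where $y$ is the final state.
\end{enumerate}
The maps $\phi_j$, $g_j$, $R_j$ and $Q$ are smooth, and the numbers $\theta_j$ are called \emph{thresholds}.
The dependence of $Q$ on $\rho$ allows for a shortened last step or for interpolation to time $1$.

The exact trajectory $y(s)$ solves $\dot y = \phi_j(0,y)$ in mode $j$, with resets $R_j(0,\cdot)$ at times $0 = t_0 < t_1 < \dots < t_k < 1$.
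We set $f(0) = Q(0,0,y(1))$.
Events are assumed to be \emph{transversal}: $t_{j-1} < \sigma_j < t_j$, and $g_j(y(s)) - \theta_j$ is negative on $[\sigma_j,t_j)$ and reaches zero at $t_j$ with positive derivative.
The times $\sigma_j$ serve only to express that no spurious event fires.

This class includes explicit and semi-implicit Euler applied to a piecewise smooth differential equation with transversal crossings.
It also includes any smooth one-step method with impacts or resets applied at the end of a step.

\subsubsection{Designs and Cost}

In the \emph{free} setting any $h \in (0,1]$ may be simulated.
In the \emph{divisible} setting $\nu$ must be an integer.
An \emph{$r$-round procedure} receives a budget $C \geq 1$ and requests $r$ finite batches of step sizes, each chosen measurably in the light of earlier outputs, with total cost $\sum 1/h \leq C$.
It then returns an estimate $E_C(f)$.
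Only simulation is charged.
We write $r = \infty$ when the number of rounds is unlimited, and put
\[
\alpha_r = r \quad \text{(free)}, \qquad \alpha_r = 2 - (2/3)^{r-1} \quad \text{(divisible)},
\]
with $\alpha_\infty = \infty$ and $\alpha_\infty = 2$ respectively.
Richardson extrapolation is a one-round procedure.
So is SPRE on a fixed design, however its kernel and index set are learned.

\subsection{Event Expansions}

The following notion replaces the polynomial expansion.
Informally, $T_j$ is the time at which event $j$ becomes due, given the times at which the earlier events fired, and $F$ is the output given all the firing times.

\begin{definition}[Event expansion]
Let $t \in (0,1)^k$.
Let $T_j(h,\tau_{<j})$, $j = 1,\dots,k$, and $F(h,\tau,\rho)$ be smooth and compactly supported, with $T_j(0,t_{<j}) = t_j$ and $F(0,t,0) = f(0)$.
Define the \emph{lags} and, for $m \in \Z^k$, the \emph{phases}
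\begin{equation}
L_j(h,\tau) = \tau_j - T_j(h,\tau_{<j}), \qquad \lambda(\nu,m) = \nu \, L(1/\nu, m/\nu) . \label{eq:phase}
\end{equation}
These data form an \emph{event expansion} of $f$ if each $h$ has an \emph{itinerary} $m(h) \in \Z^k$ such that, as $h \to 0$,
\begin{equation}
\operatorname{dist}\big( \lambda(\nu,m(h)), [0,1]^k \big) = O(h^\infty), \qquad f(h) = F(h, h\,m(h), \rho) + O(h^\infty) . \label{eq:expansion}
\end{equation}
\end{definition}

\begin{proposition}[Time-steppers have event expansions]
\label{prop:structure}
Every time-stepper has an event expansion in which $m_j(h)$ is the step at which event $j$ fires.
Locally, $F$ does not depend on the thresholds, $L$ depends smoothly on them, and $\theta \mapsto t$ is a diffeomorphism.
\end{proposition}

Thus the output is a smooth function of $h$, $\rho$ and the $k$ lags.
The lags act as extra discretisation parameters, in the sense of \citet{spre}, which the user can neither set nor observe.

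Let $M = \partial_\tau L(0,t)$, a lower triangular matrix with unit diagonal, and let $b = \partial_h L(0,t)$.
Taylor's theorem gives, uniformly for bounded $m - \nu t$,
\begin{equation}
\lambda(\nu,m) = M(m - \nu t) + b + O(h), \qquad \partial_\nu \lambda(\nu,m) = - M t + O(h) . \label{eq:linear}
\end{equation}

\subsection{Non-Degeneracy}

\begin{definition}[Non-degeneracy]
An event expansion is \emph{non-degenerate} if it satisfies (V), together with (F) in the free setting or (D) in the divisible setting:
\begin{itemize}
\item[(V)] For every non-zero $\ell \in \Z^k$ with $|M\ell| \leq 1$, the function $\ell \cdot \nabla_\tau F(h,\tau,0)$ has a non-zero Taylor coefficient at $(0,t)$.
\item[(F)] The numbers $1,t_1,\dots,t_k$ are rationally independent, and no entry of $Mt$ is zero.
\item[(D)] For all $H,\gamma > 0$ there is $c > 0$ such that $\langle \ell \cdot t \rangle \geq c |\ell|^{-1-\gamma}$ for every non-zero $\ell \in \Z^k$ within distance $H$ of a line spanned by a row of $M$.
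\end{itemize}
\end{definition}

Condition (V) concerns finitely many $\ell$ and says that a change of itinerary affects the output at some finite order.
It allows kinks in $f$ as well as jumps.
Conditions (F) and (D) ensure that varying $h$ explores the phases.
Note that (D) also implies rational independence.

Call a time-stepper \emph{regular} if (V) holds, no entry of $Mt$ is zero, and $\nabla_\tau F(0,t,0) \neq 0$.

\begin{proposition}[Almost every system is non-degenerate]
\label{prop:generic}
\begin{enumerate}[(a)]
\item Take a time-stepper with $\nabla_y Q(0,0,y(1)) \neq 0$. Add $\Delta_j (y - y_j^-)$ to each reset, where $\Delta_j$ is a matrix and $y_j^-$ is the exact state just before event $j$. The result is regular for almost every $(\Delta_1,\dots,\Delta_k)$.
\item If a time-stepper is regular then, for almost every threshold vector in a neighbourhood of $\theta$, it is non-degenerate in both settings.
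\end{enumerate}
\end{proposition}

\section{Methods}
\label{sec:methods}

The basic step of the method is described in Section~\ref{sec:step}, and the main results are stated in Section~\ref{sec:main}.
Section~\ref{sec:detail} explains how steps are arranged into rounds and how prior knowledge is dispensed with.

\subsection{Sequential Extrapolation}
\label{sec:step}

Where the itinerary can be predicted, simulations reveal $F$ by polynomial regression.
Where it cannot, comparing the output with the fitted $F$ reveals the itinerary, and hence information about $L$.
The method therefore spends its budget where the itinerary is uncertain.

Fix integers $k \geq 1$, $p \geq 2$, $S$ and $K$, with $K$ a power of two.
A \emph{lag model} $\tilde L$ has entries $\tau_j - \tilde T_j(h,\tau_{<j})$, where $\tilde T_j$ is a polynomial of degree at most $p$.
It determines phases $\tilde\lambda$ through \eqref{eq:phase}, and event times $\tilde t$ through $\tilde L(0,\tilde t) = 0$.

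A \emph{refinement step} takes a lag model $\tilde L$, its claimed accuracy $\varepsilon$, a scale $N \geq K^2$ which is a power of two, and a resolution $\eta$.
Define
\[
W = \bigcup_{i=0}^{K-1} \Big[ N + \frac{iN}{K}, \, N + \frac{iN}{K} + K \Big], \qquad
(\mathcal{G},\Gamma) = \begin{cases} (W \cap K^{-1}\Z, \; W \cap \eta \Z) & \text{(free)}, \\ (W \cap \Z, \; [N,2N] \cap \Z) & \text{(divisible)}. \end{cases}
\]
\begin{enumerate}
\item \emph{Simulate.} Put $\mu = 2N\varepsilon + \eta \log N$. Simulate every $\nu \in \mathcal{G}$. Also simulate every $\nu \in \Gamma$ for which some $m \in \Z^k$ has $\tilde\lambda(\nu,m) \in [-1,2]^k$ with an entry within $\mu$ of $\{0,1\}$.
\item \emph{Fit.} Find a lag model $\hat L$ and a polynomial $\hat F(h,\tau,\rho)$ of degree at most $S$ such that
\begin{enumerate}[(i)]
\item $|\hat L - \tilde L| \leq N^{-9/8}$ whenever $0 \leq h \leq 1/N$ and $|\tau - \tilde t| \leq 1/N$;
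\item for each $\nu$ from Step 1, some $m \in \Z^k$ satisfies
\[
\hat\lambda(\nu,m) \in [-\eta,1+\eta]^k \quad \text{and} \quad |f(h) - \hat F(h,hm,\rho)| \leq N^{-S} .
\]
\end{enumerate}
For definiteness, take the first solution in a fixed enumeration of those with rational coefficients.
\item \emph{Extrapolate.} Return $\hat L$, the accuracy $\hat\varepsilon = \eta N^{-1} \log N$, and the estimate $\hat F(0,\hat t,0)$.
\end{enumerate}

For the analysis, let $\|\cdot\|_N$ denote the supremum norm on
\[
B_N = \{ (h,\tau) : 0 \leq h \leq 1/N, \; |\tau - t| \leq \Lambda/N \},
\]
where the constant $\Lambda$ is fixed in Lemma~\ref{lem:local}.
This norm is non-increasing in $N$.

\begin{proposition}[One refinement step]
\label{prop:step}
Let $f$ have a non-degenerate event expansion, and fix $p \geq 2$ and $\gamma \in (0,1/10]$.
Let $N^{1-p} \leq \eta \leq N^{-1/2}$ in the free setting, and $\eta = N^{-1+\gamma}$ in the divisible setting.
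There exist $S$, $K$ and $N_0$ such that, whenever $N \geq N_0$ and $\|\tilde L - L\|_N \leq \varepsilon \leq N^{-5/4}$, Step 2 has a solution and every solution satisfies
\[
\|\hat L - L\|_N \leq \hat\varepsilon, \qquad |\hat F(0,\hat t,0) - f(0)| \leq \hat\varepsilon .
\]
The number of simulations is $O(\mu/\eta)$ in the free setting and $O(N\mu)$ in the divisible setting.
\end{proposition}

This explains the exponents, up to small losses.
In the free setting $N$ can be a tiny power of $C$, because the degree $p$ is arbitrary.
One round then affords nearly $C$ simulations and divides the error by nearly $C$.
In the divisible setting, reaching accuracy $\hat\varepsilon$ forces $N \approx \hat\varepsilon^{-1/2}$, and the round costs about $N^3 \varepsilon$.
Setting this equal to $C$ gives $\hat\varepsilon = (\varepsilon/C)^{2/3}$, which is the recursion $\alpha_{r+1} = \frac23(\alpha_r + 1)$.

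\subsection{Convergence Acceleration}
\label{sec:main}

\begin{theorem}[Convergence acceleration through events]
\label{thm:upper}
Fix either setting and $r \in \{1,2,\dots,\infty\}$.
There is a deterministic $r$-round procedure, whose only input is $C$, with the following property.
For every $f$ with a non-degenerate event expansion, and every $\alpha < \alpha_r$,
\[
\underbrace{|E_C(f) - f(0)|}_{\text{\normalfont extrapolation error}} \; = \; \underbrace{O(C^{-1})}_{\text{\normalfont one simulation}} \times \underbrace{C^{1-\alpha}}_{\text{\normalfont acceleration}} \qquad \text{as } C \to \infty .
\]
In the free setting with $r = \infty$, the procedure uses $O(\log^5 C)$ simulations.
\end{theorem}

These orders cannot be improved.
The next result does not require non-degeneracy, only that the exact answer depends on a threshold.

\begin{theorem}[Theorem~\ref{thm:upper} is sharp]
\label{thm:lower}
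Take a time-stepper and a vector $\theta' \in \R^k$, and let $f_\vartheta$ be the simulator with thresholds $\theta + \vartheta\theta'$.
Suppose that $\vartheta \mapsto f_\vartheta(0)$ has non-zero derivative at $0$.
Then there is an interval $I$ around $0$ such that the following hold for $\vartheta$ uniform on $I$, for all $C \geq 1$ and $\varepsilon > 0$, and for every procedure, even one that is randomised and knows the family.
\begin{enumerate}[(a)]
\item If the procedure has $r$ rounds and $\alpha_r < \infty$, then
\[
\mathbb{P}\big( |E_C(f_\vartheta) - f_\vartheta(0)| \leq \varepsilon \big) \leq K_1 \, \varepsilon \, C^{\alpha_r} .
\]
Consequently its error is $o(C^{-\alpha_r})$ with probability zero.
\item If it uses at most $n$ simulations, in any number of rounds, then the same probability is at most $K_2^{n+1} \varepsilon \, C$.
\end{enumerate}
Here $K_1$ depends only on the family and on $r$, and $K_2$ only on the family.
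\end{theorem}

\begin{corollary}[Optimal order of convergence]
\label{cor:main}
Every regular time-stepper has a neighbourhood $\Theta$ of threshold vectors with the following properties.
For almost every vector in $\Theta$, the procedure of Theorem~\ref{thm:upper} has error $O(C^{-\alpha})$ for all $\alpha < \alpha_r$.
If $\alpha_r < \infty$, no $r$-round procedure has error $o(C^{-\alpha_r})$ on a subset of $\Theta$ of positive measure.
\end{corollary}

\begin{remark}[Consequences for polynomial extrapolation]
Since $f(h) - f(0) = O(h)$, an expansion of the kind assumed by \citet{spre} would give $f(h) = f(0) + \beta h + o(h)$.
The one-round estimate $2f(h) - f(2h)$ would then have error $o(h)$.
So that assumption fails for almost every vector in $\Theta$.
Part (b) of Theorem~\ref{thm:lower} shows further that no bounded number of simulations accelerates convergence, even if they are chosen sequentially.
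Any order above one needs at least a constant multiple of $\log C$ simulations.
\end{remark}

\begin{remark}[Other discretisation parameters]
Further parameters that enter $\phi_j$, $R_j$ and $Q$ smoothly, and do not affect the cost, can be set proportional to $h$.
The result is again a time-stepper, so Theorem~\ref{thm:upper} applies to the joint limit.
\end{remark}

\begin{remark}[The condition on $Mt$ cannot be dropped]
Let $f(h) = h(m_2 + \sqrt2 \, m_1)$, where $m_1 = \lceil t_1 \nu \rceil$ and $m_2 = \lceil \beta m_1 \rceil$ with $\beta \in (0,1)$.
Here $Mt = (t_1,0)$, while (V) and rational independence hold for almost every $(t_1,\beta)$.
The data depend on $\beta$ only through its position among the $O(C^2)$ fractions with denominator at most $C+1$.
The argument for Theorem~\ref{thm:lower} then limits every procedure to order two, even in the free setting.
\end{remark}

\subsection{Implementational Detail}
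\label{sec:detail}

\paragraph{Pilots}
A \emph{pilot} is a list $(k,p,\gamma,S,K,N_0,\tilde L_0)$ of rational data, where $N_0 \geq \max(K^2,2^{10})$ is a power of two and $\tilde L_0$ is a lag model.
It is \emph{valid} for $f$ if Proposition~\ref{prop:step} holds with these values and $\|\tilde L_0 - L\|_{N_0} \leq N_0^{-5/4}$.
Valid pilots exist for all $p$ and rational $\gamma$: take $N_0$ large and round the Taylor polynomial of $L$.
A pilot is a finite description that does not depend on the budget.

\paragraph{Schedules}
Each refinement step receives the model and accuracy returned by the previous one, starting from $\tilde L_0$ and $N_0^{-5/4}$.
The \emph{warm-up to scale $N$} applies the step at scales $N' = N_0,2N_0,\dots,N$, with $\eta = 1/N'$ in the free setting and $\eta = (N')^{-1+\gamma}$ in the divisible setting.
Let $Z$ be the largest power of two with $Z^{1+3\gamma} \leq C$.
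\begin{enumerate}[(a)]
\item \emph{Free, $r < \infty$.} Require $(p-1)\gamma \geq r$, and let $N$ be the least power of two with $N \geq Z^\gamma$. Round 1 simulates all of $Z^{-1}\Z \cap [1,2N]$. From these data, perform the warm-up to scale $N$ and then a step with $\eta = Z^{-1}$. Round $i \geq 2$ is a step at scale $N$ with $\eta = Z^{-i}$.
\item \emph{Divisible, $r < \infty$.} Let $N_i$ be the least power of two with $N_i \geq Z^{\alpha_i/2}$. Round 1 simulates all integers $\nu \leq 2N_1$. From these data, perform the warm-up to scale $N_1$. Round $i \geq 2$ is a step at scale $N_i$.
\item \emph{Free, $r = \infty$.} Perform the warm-up to scale $N = Z$. Then apply steps at that scale with $\eta = 1/(2N), 1/(4N), \dots, N^{1-p}$.
\end{enumerate}
A schedule returns its last estimate.
It stops and returns $0$ if it is undefined, if Step 2 fails, or if it would exceed the budget.
Schedule (c) also stops if it would use more than $(\log C)^3$ simulations.

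\paragraph{Learning the pilot}
There are only countably many pilots.
The procedure of Theorem~\ref{thm:upper} runs about $\log C$ of them in parallel, each at a range of budgets.
It selects the first whose estimates are settling at the required rate and agree with the raw output.
This costs only logarithmic factors and no extra rounds (Lemma~\ref{lem:select}).

\section{Case Studies}
\label{sec:cases}

This section is analytical; no numerical experiments are reported.

\subsection{A Particle Between Two Walls}

A particle leaves the origin with unit velocity between walls at $A_- < 0 < A_+$, and makes $k$ collisions before time $1$ with restitution coefficient $e \in (0,1)$.
Its velocity after $j$ collisions is $v_j = (-e)^j$.
The simulator uses Euler steps, reflects the velocity at the end of a step, and interpolates the position at time $1$.

Let $A_{(j)}$ be the wall met at collision $j$, and put $X_j(\tau) = \sum_{i \leq j} v_{i-1}(\tau_i - \tau_{i-1})$ with $\tau_0 = 0$.
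Near $t$,
\[
L_j = (X_j - A_{(j)})/v_{j-1}, \qquad F = X_k + v_k(1 - \tau_k) .
\]
It follows that $\partial F / \partial \tau_j = (1+e)(-e)^{j-1}$ and $(Mt)_j = A_{(j)}/v_{j-1} \neq 0$.
Also $t_1 = A_+$, and $t_j - t_{j-1} = (A_+ - A_-)e^{1-j}$ for $j \geq 2$.
Hence (V) and (F) hold whenever $A_-$, $A_+$ and $e$ are algebraically independent, which is the case almost everywhere.

The exact answer is $f(0) = A_{(k)} + v_k(1-t_k)$.
Its derivative in $A_+$ is positive for odd $k$ and negative for even $k$, so Theorem~\ref{thm:lower} applies to the position of the right wall.
The optimal order with $r$ rounds and free step sizes is therefore $r$, for any number of collisions.

\subsection{Extrapolation to a Positive Step Size}

In the two-sphere experiment of \citet{spre}, the target is the simulator at time step $10^{-5}$.
Extrapolation begins to help once the design lies within about $10^{-10}$ of that target.

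An event expansion suggests a reason for this scale.
By \eqref{eq:linear}, the itinerary changes when $\nu$ changes by order one, that is, when $h$ changes by order $h^2 = 10^{-10}$.
Within such an interval $f$ is smooth and polynomial extrapolation works.
Reaching $h = 0$ means crossing infinitely many of these intervals.
This is an interpretation only, as we have not verified our assumptions for that simulator.

\section{Discussion}
\label{sec:discussion}

For simulators with a polynomial error expansion, a fixed design already accelerates convergence.
For simulators with events it cannot, and the attainable order is fixed by the number of rounds and by the set of permitted step sizes.
Sequential design is therefore both necessary and sufficient for acceleration in this class.

\paragraph{Related Work}

Error expansions for smooth differential equations go back to \citet{gragg}, and oscillating coefficients like the one in \eqref{eq:toy} are classical in quadrature \citep{lyness}.
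High order for discontinuous differential equations is usually recovered by locating events inside the solver \citep{mannshardt,amodio}.
The extrapolation scheme of \citet{studer} also works inside the solver, reducing the step near switching points.

The closest precedent for our separation is due to \citet{plaskota}, who showed that adaptive quadrature overcomes unknown singularities while non-adaptive quadrature is limited to first order.
\citet{kacewicz} studied the analogous question for initial-value problems.
Those algorithms evaluate the integrand or vector field at points of their choosing, and so can search for the singularity directly.
Here each observation is the final output of a whole simulation, in which the effects of all events are combined.

Several ingredients are borrowed.
Querying where the current model is uncertain is the selective sampling of \citet{cohn}.
The accuracy $N^{-2}$ available from integer step counts is familiar from digitised straight lines \citep{dorst}.
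Selecting among countably many extrapolation methods by their observed behaviour follows \citet{delahaye}, and we combine orders using the idea of \citet{lepskii}.

\paragraph{Future Research Directions}

Enumerating pilots proves that no prior knowledge is needed, but it is not a practical way to start, and the fit in Step 2 is non-convex.
A Gaussian process model with the lags as latent inputs would be a natural practical counterpart.
Rounding error is not modelled here.

Our assumptions exclude grazing, simultaneous or accumulating events, and Runge--Kutta stages that straddle a discontinuity.
They also exclude regularisations whose width shrinks with $h$.
The lower bound uses the fact that a threshold enters only through a test, so it does not apply to smoothed cutoffs.
The optimal orders in these cases remain to be determined.

\newpage
\appendix
\section*{Supplementary Material}

\section{Proofs}

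Appendix~\ref{app:lemmas} collects the lemmas needed for Proposition~\ref{prop:step}.
The remaining subsections prove the results in the order in which they were stated.

\subsection{Definitions and Technical Lemmas}
\label{app:lemmas}

Here and in Appendix~\ref{app:step}, $f$ and $\eta$ are as in Proposition~\ref{prop:step} and $N$ is sufficiently large.
In both settings $N^{1-p} \leq \eta \leq N^{-1/2}$.
Implied constants never depend on $N$, $\eta$, $\varepsilon$ or the lag models.

A \emph{pair} is $(\nu,m) \in [N,2N] \times \Z^k$.
It determines $h$, $w$, $\rho$ and $\tau = hm$, and it has coordinates
\[
z = (u,\lambda,w), \qquad u = N/\nu, \qquad \lambda = \lambda(\nu,m) .
\]
Let $\mathcal{U} = [0.6,0.9] \times [0,1]^k \times [\frac14,\frac34]$.
In the divisible setting $w$ and $\rho$ are zero, and these coordinates are deleted throughout.

\subsubsection{Lag Models and Polynomials}

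\begin{lemma}[Localisation]
\label{lem:local}
There is $\Lambda \geq 2$, depending only on $L$, with the following property.
Let $\tilde L$ be a lag model or $L$ itself, and suppose $\|\tilde L - L\|_N \leq 1/N$.
\begin{enumerate}[(a)]
\item A pair with $\tilde\lambda \in [-1,2]^k$ has $(h,\tau) \in B_N$, and hence $|m - \nu t| \leq 2\Lambda$.
\item Every pair with $(h,\tau) \in B_N$ has $|\tilde\lambda - \lambda| \leq 2N \|\tilde L - L\|_N$. Also $|\tilde t - t| = O(\|\tilde L - L\|_N)$.
\item If $\tilde\lambda(\nu,m) \in [\delta,1-\delta]^k$ and $\tilde\lambda(\nu,m') \in (-\delta,1+\delta)^k$, then $m = m'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_L \geq 1$ be a Lipschitz constant for all the $T_j$.
Put $\Lambda_0 = 0$, $\Lambda_j = 3 + c_L(1 + \Lambda_{j-1})$ and $\Lambda = \Lambda_k$.
Suppose $0 \leq h \leq 1/N$ and $|\tilde L(h,\tau)| \leq 2/N$.
If $|\tau_{<j} - t_{<j}| \leq \Lambda_{j-1}/N$, then at $(h,\tau_{<j})$ we have $|\tilde T_j - T_j| \leq 1/N$ and $|T_j - t_j| \leq c_L(1+\Lambda_{j-1})/N$.
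Hence $|\tau_j - t_j| \leq \Lambda_j/N$.
By induction $(h,\tau) \in B_N$, which gives (a).

The first claim of (b) follows from \eqref{eq:phase}.
The argument above also shows that $(0,\tilde t) \in B_N$, so $|L(0,\tilde t)| \leq \|\tilde L - L\|_N$.
The triangular map $L(0,\cdot)$ has a Lipschitz inverse and vanishes at $t$, which gives the second claim.

For (c), at the first index where $m$ and $m'$ differ, the two phases would differ by a non-zero integer. This is impossible.
\end{proof}

\begin{lemma}[Polynomial inequalities]
\label{lem:poly}
Consider polynomials $P$ of bounded degree in a fixed number of variables.
\begin{enumerate}[(a)]
\item On a box $\mathcal{B}$ with shortest side $d$, we have $|\partial^\kappa P| = O(d^{-|\kappa|_1} \sup_{\mathcal{B}} |P|)$, where $|\kappa|_1$ is the order of the derivative. Moreover $|P| \geq \frac12 \sup_{\mathcal{B}} |P|$ on some sub-box whose sides are a fixed fraction of those of $\mathcal{B}$.
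\item For each ball $\mathcal{D}$ there is $\delta > 0$ with the following property. Let $\beta \geq 0$, and suppose that each point of $\mathcal{D}$ is within $\delta$ of a point where $P \leq \beta$, and within $\delta$ of a point where $P \geq -\beta$. Then $P = O(\beta)$ on any fixed bounded set.
\end{enumerate}
\end{lemma}

\begin{proof}
All norms on a finite-dimensional space are equivalent.
For (a), rescale $\mathcal{B}$ to the unit cube.
All derivatives of $P$ are then $O(\sup |P|)$, and the sub-box can be taken next to a maximiser of $|P|$.

For (b), the Lipschitz constant of $P$ near $\mathcal{D}$ is at most $c_1 \sup_{\mathcal{D}} |P|$ for a fixed $c_1$.
So $\sup_{\mathcal{D}} |P| \leq \beta + c_1 \delta \sup_{\mathcal{D}} |P|$.
Take $\delta \leq 1/(2c_1)$ and use equivalence of norms again.
\end{proof}

\subsubsection{Reaching Prescribed Phases}

We use two classical results.
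Kronecker's theorem says that if $1,t_1,\dots,t_k$ are rationally independent, then the positive multiples of $t$ are dense modulo $\Z^k$.
Khintchine's flatness theorem says that if a convex body in $\R^n$ contains no integer point, then some non-zero integer linear form varies over it by at most a constant depending only on $n$ \citep[Section VII.8]{barvinok}.

\begin{lemma}[Hitting and counting]
\label{lem:hit}
There is a constant $A \geq 1$, and for each $\delta \in (0,1/10]$ there is a $K$, such that the following hold for every $z^* = (u^*,\lambda^*,w^*) \in \mathcal{U}$ and every $j$.
\begin{enumerate}[(a)]
\item Some pair with $\nu \in \mathcal{G}$ has $|z - z^*| \leq \delta$.
\item Some pair with $\nu \in \Gamma$ has $|z - z^*| \leq \delta$ and $|\lambda_j - \lambda_j^*| \leq A\eta$.
\item Let $\eta \leq \mu \leq 1$. The number of pairs with $\nu \in \Gamma$, $|m - \nu t| \leq 2\Lambda$ and $\operatorname{dist}(\lambda_j,\{0,1\}) \leq 2\mu$ is $O(\mu/\eta)$ in the free setting and $O(N\mu)$ in the divisible setting.
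\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\delta' > 0$.
By Kronecker's theorem, for large $K$ any $K$ consecutive multiples of $t$ are $\delta'$-dense modulo $\Z^k$.
Choose an interval of $W$ on which $|u - u^*| \leq 2/K$ and, in the free setting, choose $w \in K^{-1}\Z$ within $1/K$ of $w^*$.
That interval contains $K$ points $\nu = n + w$ with consecutive integers $n$.
For one of them, and some $m$, the vector $m - \nu t$ is within $\delta'$ of $M^{-1}(\lambda^* - b)$.
By \eqref{eq:linear}, $|z - z^*| \leq \delta$ once $\delta'$ is small and $K$ is large.

\emph{Free setting.}
By \eqref{eq:linear} and (F), the derivative $\partial_\nu \lambda_j$ is bounded and bounded away from zero while $m - \nu t$ is bounded.
Take a pair from (a) with a much smaller tolerance $\delta''$.
Keeping $m$ fixed, move $\nu$ by $O(\delta'')$ so that $\lambda_j = \lambda_j^*$, and then round $\nu$ to $\eta\Z$.
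Since $w^* \in [\frac14,\frac34]$, the point $\nu$ stays in the same unit interval, and so in $W$.
This proves (b) with $A = |Mt| + 1$.

For (c), the set $W$ lies in $K$ intervals of length $K$, so only $O(1)$ vectors $m$ occur.
For each of them the conditions confine $\nu$ to at most two intervals of length $O(\mu)$.

\emph{Divisible setting.}
On $\R \times \R^k$ use the coordinates $x$ and $\xi = M(y - xt)$. This change of variables has determinant one.
Let $\mathcal{P}$ be the set of $(x,y)$ with
\[
|x| \leq \delta N/2, \qquad |\xi_i| \leq \delta/2 \quad (i \neq j), \qquad |\xi_j| \leq \eta/2 .
\]
We claim that every translate of $\mathcal{P}$ contains an integer point.
Otherwise the flatness theorem gives a non-zero $(\ell_0,\ell) \in \Z^{k+1}$ such that
\[
\ell_0 x + \ell \cdot y = (\ell_0 + \ell \cdot t) x + \psi \cdot \xi, \qquad \text{where } \ell = M^\top \psi,
\]
varies by $O(1)$ over $\mathcal{P}$.
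Then $\ell_0 + \ell \cdot t = O(1/N)$, $\psi_i = O(1)$ for $i \neq j$, and $\psi_j = O(1/\eta)$.
So $\ell$ is non-zero, has size $O(1/\eta)$, and lies within $O(1)$ of the line spanned by row $j$ of $M$.
Condition (D) now gives $N^{-1+\gamma^2} = \eta^{1+\gamma} = O(1/N)$, which is false for large $N$.

Apply the claim to the translate centred at $x = N/u^*$, $\xi = \lambda^* - b$.
The remainder in \eqref{eq:linear} is $O(1/N) = o(\eta)$, so (b) follows with $A = 1$.

The claim also shows that $\mathcal{P}$ contains a fundamental domain of $\Z^{k+1}$.
Its integer translates are disjoint and have unit volume.
So a convex set $\mathcal{P}'$ contains at most $\operatorname{vol}(\mathcal{P}' + \mathcal{P})$ integer points.
By \eqref{eq:linear}, the pairs in (c) lie in two boxes in the coordinates $(x,\xi)$, with sides $N$ in $x$, $O(\mu)$ in $\xi_j$, and $O(1)$ otherwise.
This gives the bound $O(N\mu)$.
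\end{proof}

\subsubsection{Distinguishing Itineraries}

The difference between two branches of $f$ may vanish at some step sizes.
The next lemma shows that every box of coordinates has a sizeable part on which all the relevant differences are large.

\begin{lemma}[Visibility]
\label{lem:visible}
There is an integer $q \geq 1$, and for each $S \geq q$ there is $c \in (0,1)$, with the following property.
Every box $\mathcal{B} \subset \mathcal{U}$, with shortest side $d$, contains a sub-box with sides $c$ times as long such that
\[
|F(h,\tau + h\ell,\rho) - F(h,\tau,\rho)| \geq c \, (d/N)^q - O(N^{-S-1})
\]
for all pairs with $z$ in the sub-box and all non-zero $\ell \in \Z^k$ with $|M\ell| \leq 1$.
\end{lemma}

\begin{proof}
Fix $\ell$.
By (V), the Taylor series of $\ell \cdot \nabla_\tau F(h,\tau,0)$ has a lowest non-zero homogeneous term $P(h,\tau - t)$.
At $\rho = 0$, the lowest term of the difference in the lemma is
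\[
h \int_0^1 P(h,\tau - t + sh\ell) \, \mathrm{d}s .
\]
This is non-zero, because its terms of highest degree in $\tau - t$ are those of $hP$.

The map $(h,\tau,\rho) \mapsto (h,L(h,\tau),\rho)$ is a diffeomorphism, which sends a pair to $(h,h\lambda,hw)$.
So the difference equals $G(h,h\lambda,hw)$ for a smooth function $G$ that vanishes at $0$ to some finite order $q_\ell \geq 1$.
Let $q$ be the largest $q_\ell$.
For $z \in \mathcal{U}$, Taylor's theorem shows that the difference is $D(z) + O(N^{-S-1})$, where
\[
D(z) = \sum_{i = q_\ell}^{S} (u/N)^i P_i(\lambda,w), \qquad \deg P_i \leq i, \qquad P_{q_\ell} \neq 0 .
\]
Choose a derivative $\partial^\kappa$ in $(\lambda,w)$, of order at most $q_\ell$, that takes $P_{q_\ell}$ to a non-zero constant.
Then $|\partial^\kappa D|$ is at least a constant times $N^{-q}$ on $\mathcal{U}$.

The polynomial $D$ has degree at most $2S$, and $d \leq 1$.
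By Lemma~\ref{lem:poly}(a), $|D|$ is at least a constant times $(d/N)^q$ on a sub-box of fixed relative size.
Repeat the argument inside this sub-box for each of the finitely many other $\ell$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:structure}}

For small $h$ only a neighbourhood of the exact trajectory matters, so we may cut off the $\phi_j$ outside a compact set.
We use the modified equation of backward error analysis \citep[Section IX.1]{hlw}.
For a smooth one-step map $y \mapsto y + h\phi(h,y)$, this is a formal series $\phi(0,y) + h v_1(y) + h^2 v_2(y) + \cdots$ of smooth vector fields.
The time-$h$ flow of its truncation after $h^n v_n$ agrees with the step up to $O(h^{n+2})$.

By Borel's lemma, the series for $\phi_j$ is the Taylor series in $h$ of a smooth vector field.
Let $\Phi_j(h,s,y)$ be its time-$s$ flow.
By Gronwall's inequality, any $n \leq 1/h$ steps in mode $j$ agree with $\Phi_j(h,nh,\cdot)$ up to $O(h^\infty)$.
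Define
\[
Y_0(h,s) = \Phi_0(h,s,y_0), \qquad Y_j(h,\tau_1,\dots,\tau_j,s) = \Phi_j\big( h, \, s - \tau_j, \, R_j(h, Y_{j-1}(h,\tau_{<j},\tau_j)) \big) .
\]
By transversality and the implicit function theorem, the equation $g_j(Y_{j-1}(h,\tau_{<j},s)) = \theta_j$ has a smooth solution $s = T_j(h,\tau_{<j})$ near $(0,t_{<j})$, with $T_j(0,t_{<j}) = t_j$.
Put $F(h,\tau,\rho) = Q(h,\rho,Y_k(h,\tau,1-\rho))$.
Extend these functions to have compact support.

Suppose that events $i < j$ fire at times $\tau_i = h m_i = t_i + O(h)$, and that the computed state in mode $j-1$ is $Y_{j-1}(h,\tau_{<j},s) + O(h^\infty)$ at grid times $s$.
As $h \to 0$, the function $s \mapsto g_j(Y_{j-1}) - \theta_j$ converges in $C^1$ to its exact counterpart.
Hence, for some $c > 0$, it is at most $-c(T_j - s)$ on $[\sigma_j,T_j]$, and at least $c(s - T_j)$ on a fixed interval to the right of $T_j$.
The test therefore first succeeds at a grid time $\tau_j$ with
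\[
T_j - O(h^\infty) \leq \tau_j \leq T_j + h + O(h^\infty) .
\]
Induction on $j$ gives the first part of \eqref{eq:expansion}.
The second part follows because the last grid time is $1 - \rho$.

The thresholds do not appear in $F$.
The function $T_j$ depends only on $\theta_j$ among the thresholds, smoothly and with positive derivative.
So $\theta \mapsto t$ has a triangular Jacobian with positive diagonal.
All the estimates are locally uniform in $\theta$. \qed

\subsection{Proof of Proposition~\ref{prop:generic}}

(a) The perturbation leaves the exact trajectory unchanged.
Let $D_j$ be the Jacobian of the perturbed reset at $(0,y_j^-)$.
The entries of $M$ and of $a = \nabla_\tau F(0,t,0)$ are polynomials in $D_1,\dots,D_k$.
It suffices to show that none of the countably many polynomials $(Mt)_j$ and $\ell \cdot a$, for non-zero $\ell \in \Z^k$, vanishes identically.

We have $(Mt)_1 = t_1 > 0$.
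If $j \geq 2$ and $D_{j-1} = 0$, then $\partial T_j/\partial \tau_{j-1} = 1$ and the other derivatives of $T_j$ in $\tau$ vanish.
In that case $(Mt)_j = t_j - t_{j-1} > 0$.

Next let $v_i^-$ and $v_i^+$ be the exact velocities before and after event $i$.
Let $\Pi_i$ be the Jacobian of the map from the state just after event $i$ to the final state, with the later event times held fixed.
Then
\[
a_i = (\nabla_y Q)^\top \Pi_i (D_i v_i^- - v_i^+) ,
\]
and $\Pi_i$ involves only $D_{i+1},\dots,D_k$.
Let $i$ be the least index with $\ell_i \neq 0$, and set the later $D_j$ to the identity, so that $\Pi_i$ is invertible.
Then $\ell \cdot a$ is affine in $D_i$, with linear part $\ell_i (\nabla_y Q)^\top \Pi_i D_i v_i^-$.
This is not identically zero, since $\nabla_y Q \neq 0$ and, by transversality, $v_i^- \neq 0$.

(b) Under a small change of $\theta$, the finite set $\{\ell \in \Z^k : |M\ell| \leq 1\}$ cannot grow, and non-zero Taylor coefficients stay non-zero.
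So regularity persists, and it remains to prove (D) almost everywhere.
By Proposition~\ref{prop:structure} we may use $t$, ranging over a small cube, as the parameter.
Then $M$ is a smooth function of $t$.

Fix $H$, $\gamma$ and a row $M_j$, whose $j$th entry is $1$.
An integer vector within $H$ of the line spanned by $M_j$ satisfies $\ell = \ell_j M_j + O(1)$.
For $n \geq 1$, divide the cube into sub-cubes of side comparable to $1/n$.
On each sub-cube $nM_j$ varies by $O(1)$, so only $O(1)$ such vectors have $|\ell_j| = n$.
For each of them, varying $t_j$ shows that $\langle \ell \cdot t \rangle \leq n^{-1-\gamma}$ on a fraction $O(n^{-1-\gamma})$ of the sub-cube.

These fractions are summable over $n$.
By the Borel--Cantelli lemma, for almost every $t$ all but finitely many of the relevant $\ell$ satisfy $\langle \ell \cdot t \rangle > |\ell|^{-1-\gamma}$.
Also, for almost every $t$, $\langle \ell \cdot t \rangle > 0$ for every non-zero $\ell$.
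Taking countably many values of $H$ and $\gamma$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:step}}
\label{app:step}

\paragraph{Constants}
Take $q$ from Lemma~\ref{lem:visible}, put $S = pq + 1$, and take the corresponding $c$.
We regard polynomials in $(h,\tau,\rho)$ as polynomials in $\zeta = N(h,\tau - t,\rho)$.
By \eqref{eq:linear}, a pair with $z \in \mathcal{U}$ has
\[
\zeta = \chi(z) + O(1/N), \qquad \chi(u,\lambda,w) = (u, \, uM^{-1}(\lambda - b), \, uw) .
\]
The map $\chi$ is a diffeomorphism.
Since $M$ is triangular, the components of $\chi$ corresponding to $(h,\tau_{<j})$ depend only on $(u,\lambda_{<j})$.

Let $\mathcal{U}_0 = [0.7,0.8] \times [\frac13,\frac23]^k \times [\frac13,\frac23]$.
Fix a ball $\mathcal{D} \subset \chi(\mathcal{U}_0)$, and let $\mathcal{D}_j$ be its projection onto the components corresponding to $(h,\tau_{<j})$.
Choose $\delta_0 \leq 1/20$ so small that changing $z$ by $\delta_0$ changes $\chi(z)$ by less than half the $\delta$ of Lemma~\ref{lem:poly}(b), for degree $S$ and each of these balls.
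Take $K$ from Lemma~\ref{lem:hit} with $\delta = c\delta_0/2$.

\paragraph{Number of simulations}
The set $\mathcal{G}$ has $O(1)$ points.
By Lemma~\ref{lem:local}, a pair selected in Step 1 has $|m - \nu t| \leq 2\Lambda$, and some true phase is within $\mu + 2N\varepsilon \leq 2\mu$ of $\{0,1\}$.
Now apply Lemma~\ref{lem:hit}(c).

\paragraph{Existence of a solution}
Let $L^\circ$ and $F^\circ$ be the Taylor polynomials of $L$ and $F$ at $(0,t)$ and $(0,t,0)$, of degrees $p$ and $S$.
On $B_N$, for $0 \leq \rho \leq 1/N$,
\begin{equation}
L^\circ - L = O(N^{-p-1}), \qquad F^\circ - F = O(N^{-S-1}) . \label{eq:taylor}
\end{equation}
Since $|\tilde t - t| = O(N^{-5/4})$, the region in (i) lies in $B_N$, and $|L^\circ - \tilde L| = O(N^{-5/4})$ there.
So (i) holds.
Condition (ii) holds with $m = m(h)$, by \eqref{eq:expansion}, \eqref{eq:taylor} and $\eta \geq N^{1-p}$.
All the inequalities are strict, so there is also a solution with rational coefficients.

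Now let $(\hat L,\hat F)$ be any solution.
By (i) and equivalence of norms on polynomials in $\zeta$,
\begin{equation}
\|\hat L - L\|_N = O(N^{-9/8}) . \label{eq:crude}
\end{equation}
Thus Lemma~\ref{lem:local} applies to $\hat L$, and $\hat\lambda - \lambda = o(1)$ for all pairs with $(h,\tau) \in B_N$.

\paragraph{Accuracy of $\hat F$}
Let $z^* \in \mathcal{U}_0$.
Lemma~\ref{lem:hit}(a) gives a pair $(\nu,m)$ with $\nu \in \mathcal{G}$ and $|z - z^*| \leq \delta_0$.
Both $\lambda(\nu,m)$ and $\hat\lambda(\nu,m)$ lie in $[\frac14,\frac34]^k$.
By Lemma~\ref{lem:local}(c), $m$ is the true itinerary, and it is also the vector in (ii).
Hence $\hat F - F^\circ = O(N^{-S})$ at this pair.
As $z^*$ is arbitrary, Lemma~\ref{lem:poly}(b) on $\mathcal{D}$ gives
\begin{equation}
\hat F - F = O(N^{-S}) \qquad \text{for } (h,\tau) \in B_N, \; 0 \leq \rho \leq 1/N . \label{eq:Fhat}
\end{equation}

\paragraph{Accuracy of $\hat L$}
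Fix $j$ and $z^* \in \mathcal{U}_0$.
Let $\mathcal{B}$ be the box on which $\lambda_j \in [\eta, \, \eta + 2A\eta/c]$ and every other coordinate is within $\delta_0/2$ of that of $z^*$.
Its shortest side is at least $\eta$.
The sub-box from Lemma~\ref{lem:visible} has side $2A\eta$ in the direction $\lambda_j$ and side $c\delta_0$ in the others.
By Lemma~\ref{lem:hit}(b), it contains the coordinates of a pair $(\nu,m)$ with $\nu \in \Gamma$.

This $\nu$ is simulated, because $\tilde\lambda \in [-1,2]^k$ and $|\tilde\lambda_j| \leq 2N\varepsilon + O(\eta) \leq \mu$.
Also $\lambda(\nu,m) \in [\eta,1-\eta]^k$, so $m$ is the true itinerary by \eqref{eq:expansion} and Lemma~\ref{lem:local}(c).

Let $m + \ell$ be the vector in (ii).
By \eqref{eq:crude}, $\lambda(\nu,m+\ell) \in [-o(1),1+o(1)]^k$, so \eqref{eq:linear} gives $|M\ell| \leq 1 + o(1)$.
Only finitely many integer vectors have $|M\ell| \leq 2$, so for large $N$ we have $|M\ell| \leq 1$.
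Combining (ii), \eqref{eq:expansion} and \eqref{eq:Fhat},
\[
F(h,\tau + h\ell,\rho) - F(h,\tau,\rho) = O(N^{-S}) .
\]
If $\ell \neq 0$, Lemma~\ref{lem:visible} bounds the modulus of the left side below by $cN^{-pq} - O(N^{-S-1})$, since $\eta/N \geq N^{-p}$.
This contradicts $S = pq+1$, so $\ell = 0$.

It follows that $\hat\lambda_j(\nu,m) \geq -\eta$, while $\lambda_j(\nu,m) = O(\eta)$.
Since $\hat\lambda_j - \lambda_j = \nu(\hat L_j - L_j)$, \eqref{eq:taylor} gives
\[
\hat L_j - L_j^\circ \geq - O(\eta/N) \qquad \text{at this pair.}
\]
The same argument with $\lambda_j \in [1 - \eta - 2A\eta/c, \, 1 - \eta]$ gives another pair, at which $\hat L_j - L_j^\circ \leq O(\eta/N)$.

The polynomial $\hat L_j - L_j^\circ$ depends only on $(h,\tau_{<j})$.
Both pairs have $(u,\lambda_{<j})$ within $\delta_0$ of $(u^*,\lambda^*_{<j})$, and $z^*$ is arbitrary.
So Lemma~\ref{lem:poly}(b) applies on $\mathcal{D}_j$, and yields $\|\hat L - L\|_N = O(\eta/N)$.

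By Lemma~\ref{lem:local}(b), $|\hat t - t| = O(\eta/N)$.
Together with \eqref{eq:Fhat} and $N^{-S} \leq \eta/N$, this gives $\hat F(0,\hat t,0) - f(0) = O(\eta/N)$.
Both errors are at most $\hat\varepsilon$ once $N$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}[Selection]
\label{lem:select}
Given countably many deterministic $r$-round procedures and exponents $0 < \beta_1 < \beta_2 < \cdots$, there is a deterministic $r$-round procedure with the following property.
Suppose that $f(h) = f(0) + O(h)$, and that for each $l$ one of the given procedures has error $O(C^{-\beta_l})$ on $f$.
Then the new procedure has error $O(C^{-\beta_l} (\log C)^{1+\beta_l})$ for every $l$.
\end{lemma}

\begin{proof}
List the procedures so that each appears infinitely often, and let $E_{ij}$ be the estimate from the $i$th with budget $2^j$.
Let $J$ be the largest integer with $(J+1)2^{J+1} \leq C$.
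Compute $E_{ij}$ and $f(2^{-j})$ for all $1 \leq i,j \leq J$ in parallel.
This uses $r$ rounds and respects the budget.

Say that $i$ \emph{passes at level $l$} if
\[
|E_{ij} - E_{i,j-1}| \leq i \, 2^{-j\beta_l} \quad (2 \leq j \leq J), \qquad |E_{ij} - f(2^{-j})| \leq i/j \quad (1 \leq j \leq J) .
\]
Let $I_l$ be the interval of radius $J 2^{-J\beta_l}$ centred at $E_{iJ}$, where $i \leq J$ is the least index that passes.
If none passes, let $I_l$ be empty.
Return the midpoint of $I_1 \cap \dots \cap I_l$ for the largest $l \leq J$ for which this set is non-empty, or $0$ if there is no such $l$.

Fix $l$.
By hypothesis, and because procedures are repeated in the list, some index passes for every $J$.
Let $i$ be the least such index.
Each smaller index fails for all large $J$, so $i$ is eventually the one selected.
The second test shows that $E_{ij} \to f(0)$ as $j \to \infty$.
Summing the first test then gives $|E_{iJ} - f(0)| = O(2^{-J\beta_l})$.

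Thus, for large $J$, each of $I_1,\dots,I_l$ contains $f(0)$.
The returned point then lies in $I_l$, and its error is at most $2J2^{-J\beta_l}$.
Finally $2^J \asymp C/\log C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take a valid pilot and let $C$ be large.
In the warm-up, the accuracy returned at scale $N'$ is at most $(N')^{-1.9} \log N' \leq (2N')^{-5/4}$.
So Proposition~\ref{prop:step} applies at every scale, by induction.

\emph{Schedule (a).}
The numbers $K \leq N \leq Z$ are powers of two, so round 1 contains every point that the warm-up and the following step can request.
It costs $O(N^2 Z) = O(Z^{1+2\gamma})$.
For $1 \leq i \leq r$ we have $N^{1-p} \leq Z^{-i} \leq N^{-1/2}$.
The accuracy after round $i$ is $Z^{-i} N^{-1} \log N \leq N^{-5/4}$, so Proposition~\ref{prop:step} continues to apply.
Each later round has $\mu/\eta = O(Z \log N)$, and so costs $O(NZ \log N)$.
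The budget is respected and the final error is at most $Z^{-r}$.

\emph{Schedule (b).}
Round 1 costs $O(N_1^2) = O(Z)$.
As $\alpha_i < 2$, the accuracy after round $i$ is
\[
\varepsilon_i = N_i^{-2+\gamma} \log N_i \leq Z^{-\alpha_i + \gamma} .
\]
We have $\alpha_{i+1} = \frac23(\alpha_i + 1) \leq \frac43 \alpha_i$ and $\gamma < \frac16$.
Hence $\alpha_i - \gamma > \frac58 \alpha_{i+1}$, and so $\varepsilon_i \leq N_{i+1}^{-5/4}$.
Proposition~\ref{prop:step} therefore applies in round $i+1$, which costs
\[
O(N_{i+1}^2 \mu) = O\big( N_{i+1}^3 \varepsilon_i + N_{i+1}^{1+\gamma} \log Z \big) = O(Z^{1+\gamma}) .
\]
The budget is respected and the final error is at most $Z^{-\alpha_r + \gamma}$.

\emph{Schedule (c).}
The hypotheses of Proposition~\ref{prop:step} hold at each step as before.
There are $O(\log Z)$ steps, each with $\mu/\eta = O(\log Z)$.
So the schedule uses $O(\log^2 Z)$ simulations, at total cost $O(Z \log^2 Z)$.
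Its final error is at most $Z^{-p} \log Z$.

Recall that $Z \asymp C^{1/(1+3\gamma)}$.
Taking $\gamma$ small in (a) and (b), or $p$ large in (c), shows that every order $\alpha < \alpha_r$ is attained with some pilot.
For $r = \infty$ in the divisible setting, use (b) with all finite numbers of rounds.

In each case the family of procedures is countable and does not depend on $f$, and \eqref{eq:expansion} gives $f(h) = f(0) + O(h)$.
Apply Lemma~\ref{lem:select} with $\beta_l \uparrow \alpha_r$.
In case (c), this involves $J^2$ runs with $O(J^3)$ simulations each, where $J = O(\log C)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}}

Choose $I$, of length at most one, so small that the estimates in the proof of Proposition~\ref{prop:structure} are uniform on it, and that $|\mathrm{d} f_\vartheta(0)/\mathrm{d}\vartheta| \geq c_0 > 0$ on it.
Below, $|I'|$ denotes the length of an interval $I'$, and intervals may be single points.

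\begin{lemma}[Information in one simulation]
\label{lem:pieces}
There is a constant $K_3$ such that, for every $h$, every interval $I' \subseteq I$ can be split into at most $K_3(1 + |I'|/h)$ intervals on which $\vartheta \mapsto f_\vartheta(h)$ is constant.
\end{lemma}

\begin{proof}
The output depends on $\vartheta$ only through the steps $m_1,\dots,m_k$ at which the events fire, where $m_j = \infty$ if event $j$ does not fire.
Consider an interval on which $m_{<j}$ is constant.
The successive values of $g_j$ in mode $j-1$ do not depend on $\vartheta$, and $m_j$ is the first tested step at which they reach $\theta_j + \vartheta\theta_j'$.
So $m_j$ is monotone on this interval.

By transversality, there are $h_0,c > 0$ with the following property when $I$ is small and $h \leq h_0$.
At the step where event $j$ fires, $g_j$ exceeds all of its previously tested values by at least $ch$.
So each value of $m_j$, other than the first and the last, is held on an interval of length at least a constant times $h$.

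Passing from $m_{<j}$ to $(m_{<j},m_j)$ therefore at most doubles the number of intervals and adds $O(|I'|/h)$ more.
Induction on $j$ proves the lemma for $h \leq h_0$.
For $h > h_0$, each $m_j$ takes at most $1 + 1/h_0$ values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By conditioning on its random seed, we may assume that the procedure is deterministic.
We construct a partition of $I$ into $V_i$ intervals, on each of which the data from the first $i$ rounds are constant, starting from $V_0 = 1$.

On an interval $I'$ of the $i$th partition, the next batch is fixed.
Let $n(I')$ be its size.
Its total cost is at most $C$, so Lemma~\ref{lem:pieces} shows that it introduces at most $K_3(n(I') + C|I'|)$ cuts.
Summing over the partition,
\begin{equation}
V_{i+1} \leq V_i + K_3 \Big( C + \sum_{I'} n(I') \Big) . \label{eq:cuts}
\end{equation}
Since $n(I') \leq C$, this gives $V_r = O(C^r)$.
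If the procedure uses at most $n$ simulations, treat each as a round.
Then $V_{i+1} \leq (1+K_3)V_i + K_3 C$, so $V_n \leq (1+2K_3)^n C$.

In the divisible setting, take any $N \geq 1$.
By Lemma~\ref{lem:pieces}, all the simulations with $\nu \leq N$ together introduce only $O(N^2)$ cuts in $I$.
Taking $N = C$ gives $O(C^2)$ intervals for any number of rounds.
For finite $r$, note that a batch contains at most $C/N$ simulations with $\nu > N$.
Applying \eqref{eq:cuts} to these gives
\[
V_{i+1} = O\big( V_i + N^2 + C + V_i C/N \big) .
\]
We know that $V_1 = O(C)$.
Suppose that $V_i = O(C^{\alpha_i})$, and take $N = C^{\alpha_{i+1}/2}$.
Since $\alpha_i + 1 - \alpha_{i+1}/2 = \alpha_{i+1}$, we obtain $V_{i+1} = O(C^{\alpha_{i+1}})$.

On each interval of the final partition the estimate is constant.
It is therefore within $\varepsilon$ of $f_\vartheta(0)$ on a set of length at most $2\varepsilon/c_0$.
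Multiplying by the number of intervals proves both probability bounds.

Finally, suppose that the error is $o(C^{-\alpha_r})$.
Then, for each $\delta > 0$, it is at most $\delta C^{-\alpha_r}$ for all large integers $C$.
By Fatou's lemma this event has probability at most $K_1\delta$, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The upper bound follows from Proposition~\ref{prop:generic}(b) and Theorem~\ref{thm:upper}.

For the lower bound, recall that $f(0) = F(0,t,0)$, that $\nabla_\tau F(0,t,0) \neq 0$, and that $\theta \mapsto t$ is a local diffeomorphism.
So there is a direction $\theta'$ in which $f(0)$ has non-zero derivative throughout a neighbourhood $\Theta$ of $\theta$.
The intersection of $\Theta$ with each line in that direction is covered by countably many intervals to which Theorem~\ref{thm:lower}(a) applies.
Fubini's theorem completes the proof.
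\end{proof}

\end{document}
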